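# Oracle Bayes factors for random predictors in semiparametric linear models with many fixed controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of Bayes variable selection with an unknown residual density has concerned models that are small relative to the sample size $n$. We study models that all contain $p$ controls with an arbitrary fixed design. Here $p$ may be proportional to $n$, and the residual density need not be identifiable. The controls receive a flat prior, the candidate predictors a spike-and-slab prior, and the residual density a normal location mixture prior, such as a Dirichlet process mixture. We assume that the candidates are linear in the controls up to sub-Gaussian noise that is independent across subjects. The true density must be smooth and receive enough prior mass, but it need not be symmetric or log-concave. Under sparsity conditions and a restriction on weak signals, the posterior of the candidate coefficients merges in total variation with that of an oracle who knows the residual density. Bayes factors between sparse models containing the strong signals equal the oracle's up to a factor tending to one. For a fixed number of candidates and $p/n$ bounded away from one, we also prove a Bernstein–von Mises theorem with a possibly random information matrix, valid for every design of the controls.

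## 1. INTRODUCTION

The large sample behavior of Bayes factors is well understood in the normal linear model, both in fixed dimension (Liang et al., 2008) and when the dimension is proportional to the sample size (Moreno, Girón and Casella, 2010). Kundu and Dunson (2014) replaced the normal residual density by a Dirichlet process (DP) mixture. In their simulations with bimodal residuals, evidence for the active predictors accumulated faster than under the normal model. Their theory concerns whether the Bayes factor tends to zero or infinity, for models of dimension $O(n^a)$ with $a<1$. Two questions remain. How much of the evidence available to someone who knows the residual density does a semiparametric Bayes factor recover? And how large may the models be?

To make these questions precise, consider

$$Y=X\alpha+Z\beta+\epsilon,\qquad \epsilon_1,\dots,\epsilon_n\ \text{i.i.d. with density } f_0. \tag{1}$$

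The $n\times p$ matrix $X$ holds controls that enter every model, such as fixed effects or basis functions. The $n\times q$ matrix $Z$ holds the candidates for selection. We call the analyst who knows $f_0$, and uses the same prior on $(\alpha,\beta)$, the *oracle*.

In fixed dimension, slopes can be estimated as well without knowing $f_0$ as with it (Bickel, 1982). Bayesian results of this kind include Bickel and Kleijn (2012) and Chae, Kim and Kleijn (2019). Chae, Lin and Dunson (2019) and Lee, Chae and Lin (2021) obtain selection consistency and Bernstein–von Mises theorems in sparse regression. They allow deterministic candidates, but require symmetric errors and a true model of dimension below $n^{1/6}$. These Bayesian proofs rely on the posterior of the residual density concentrating near $f_0$.

When $p$ is proportional to $n$, the classical efficiency theory fails (El Karoui et al., 2013). Bean et al. (2013) derive the best convex M-estimator for Gaussian designs, but it requires a known log-concave density. Bellec and Koriyama (2025) tune within a family of losses, again for Gaussian designs. Cattaneo, Jansson and Newey (2018) and Lei, Bickel and El Karoui (2018) give inference for least squares and M-estimators under more general designs. Compton and Schramm (2026) match the oracle up to logarithmic factors in the sample size, for sub-Gaussian designs and mixtures of symmetric log-concave errors. To our knowledge, no procedure has been shown to reproduce the oracle's Bayes factors when $p$ is proportional to $n$. The usual route is unavailable, because $f_0$ may not be identifiable: in a paired design, $f_0$ and its reflection give the residuals the same distribution.

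We show that $f_0$ does not have to be learned. Suppose that $f_0$ is smooth and well supported by the prior, and that each row of $Z$ is a linear function of the controls plus independent sub-Gaussian noise. Nothing is assumed about $X$ except its rank.

- **Theorem I.** Semiparametric and oracle log likelihood ratios differ by $o_P(1)$ over distances that can reach $n^{-1/4}$, up to logarithms. This holds for every $p<n$.
- **Theorem II.** Under sparsity and a restriction on weak signals, the two variable selection posteriors merge, as do the relevant Bayes factors. For example, let $f_0$ be a finite normal location mixture, with boundedly many active predictors among polynomially many independent candidates. Then $n-p\ge n^{1/2}\log^3 n$ suffices.
- **Theorem III.** For fixed $q$ and $p/n$ bounded away from one, the posterior is asymptotically normal and credible intervals have the correct limiting coverage. For homoscedastic candidates, its precision is asymptotically at least that of least squares.

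Section 2 defines the model and the Bayes factors. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. SEMIPARAMETRIC LINEAR MODELS WITH MANY CONTROLS

### 2.1 Model formulation

Let $X$ be deterministic of rank $p<n$, and put $d=n-p$. The residual density is modeled as

$$f(\cdot)=\int N(\cdot\,;\mu,\sigma^2)\,dG(\mu),\qquad (G,\sigma)\sim\Pi. \tag{2}$$

By the *standard DP mixture* we mean that $G$ is a DP with a normal base measure and $\sigma^2$ is independently inverse gamma. The theorems allow any $\Pi$ satisfying (A2) below.

Independently of $f$, we give $\alpha$ a flat prior, as is customary for parameters common to all models, and take

$$\beta_j\ \text{i.i.d.},\qquad \beta_j=0\ \text{with probability }1-\rho,\qquad \beta_j\sim h\ \text{with probability }\rho. \tag{3}$$

A model is a set $\gamma\subset\{1,\dots,q\}$. The true coefficient vector is $\beta_0$, with support $\gamma_0$.

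### 2.2 Semiparametric and oracle Bayes factors

Let $V$ be the column space of $X$, and let $M$ be the orthogonal projection onto $V^\perp$. For $x\in\mathbb R^n$ define

$$L_0(x)=\int_V\prod_{i=1}^n f_0(x_i-v_i)\,dv,\qquad L(x)=\int\!\!\int_V\prod_{i=1}^n f(x_i-v_i)\,dv\,\Pi(df),\qquad \ell=\log\frac{L}{L_0}.$$

These functions depend on $x$ only through $Mx$. On $V^\perp$, both $L_0$ and $L$ are probability densities, and $L_0$ is the true density of $M\epsilon$. The marginal likelihood of $\gamma$ is proportional to

$$m_\gamma=\int L(Y-Z_\gamma\beta_\gamma)\prod_{j\in\gamma}h(\beta_j)\,d\beta_\gamma,$$

and the Bayes factor is $\mathrm{BF}_{\gamma\gamma'}=m_\gamma/m_{\gamma'}$. The posterior of $\beta$ is proportional to $L(Y-Z\beta)$ times the prior (3). Replacing $L$ by $L_0$ gives the oracle's $m^0_\gamma$, its Bayes factor $\mathrm{BF}^0_{\gamma\gamma'}$ and its posterior. None of these depends on $\alpha$.

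## 3. ASYMPTOTIC PROPERTIES

All probabilities refer to (1) with $\beta=\beta_0$. We keep $f_0$, $\Pi$ and $h$ fixed, while $X$, $q$, $\rho$, $\beta_0$ and the law of $Z$ may vary with $n$. The letters $c,C$ denote positive constants, and $|\cdot|$ is the Euclidean norm.

*(A1)* $f_0$ is positive and twice continuously differentiable, with mean zero and variance $\sigma_0^2<\infty$, and
$$\int\{(f_0''/f_0)^2+(f_0'/f_0)^4\}f_0<\infty.$$

*(A2)* $\Pi(\sigma<t)\le Ce^{-c/t^2}$ for all $t>0$. For some sequence with $\log n\le r_n=o(n)$,
$$\Pi\{f:\mathrm{KL}(f_0,f)\le r_n/n\}\ge e^{-r_n}.$$

The second part of (A2) is the usual prior mass condition of density estimation. It does not involve the design.

**Lemma 1.** *Let $\Pi$ be the standard DP mixture.*

*(i) If $f_0$ is a centered finite mixture of normals with a common variance, then (A1) holds, and (A2) holds with $r_n=O(\log n)$.*

*(ii) Let $b>0$, and let $k$ be the largest integer strictly below $b$. Suppose that, for some $\tau,\eta>0$ and some function $H$,*
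$$f_0(x)\le Ce^{-c|x|^\tau},\qquad |f_0^{(k)}(x+y)-f_0^{(k)}(x)|\le H(x)e^{Cy^2}|y|^{b-k}.$$
*Suppose also that $(H/f_0)^{(2b+\eta)/b}$ and $(|f_0^{(j)}|/f_0)^{(2b+\eta)/j}$, $1\le j\le k$, are $f_0$-integrable. Then (A2) holds with $r_n=n^{1/(b+1)}(\log n)^C$.*

Part (ii) is the prior mass bound of Shen, Tokdar and Ghosal (2013, Theorem 4).

Call a random vector $z\in\mathbb R^n$ a *$\delta$-perturbation* if it is independent of $\epsilon$ and has independent coordinates with $Ee^{tz_i}\le e^{t^2\delta^2/2}$ for all real $t$. In particular, $Ez=0$.

**Theorem I.** *Assume (A1) and (A2), and let $n\delta_n^4r_n^3\to0$. The following hold uniformly over matrices $X$ of rank $p<n$ and over $\delta_n$-perturbations $z$.*

*(i) $\ell(\epsilon+z)-\ell(\epsilon)\to0$ in probability.*

*(ii) There are sets $A_n$, invariant under translation by $V$ and not depending on $z$, such that $P(\epsilon+z\in A_n)\to1$ and*
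$$E\left[1(\epsilon\in A_n)\left|\frac{L(\epsilon-z)}{L(\epsilon)}-\frac{L_0(\epsilon-z)}{L_0(\epsilon)}\right|\right]\to0. \tag{4}$$

**REMARK 1.** The theorem reaches far beyond contiguous alternatives. When $r_n=O(\log n)$, the two log likelihood ratios can be nearly of order $\sqrt n$ and still differ by $o_P(1)$.

The exponent $1/4$ cannot be improved under (A1) and (A2). Take $p=0$, $f_0=N(0,1)$, $G$ degenerate at zero and $\sigma^2$ inverse gamma. If $|x|^2=n+w\sqrt n$ with $w$ bounded, then $\ell(x)=\text{const}+w^2/4+o(1)$. Adding $z\sim N(0,n^{-1/2}I)$ increases $w$ by $1+o_P(1)$, so (i) fails.

For variable selection we need conditions on the candidates and the coefficients.

*(A3)* $Z=X\Gamma+\tilde Z$ for an arbitrary matrix $\Gamma$. The rows $\tilde z_i$ of $\tilde Z$ are independent of each other and of $\epsilon$. For a constant $B$ and all $u\in\mathbb R^q$,
$$Ee^{u^T\tilde z_i}\le e^{B^2|u|^2/2},\qquad \mathrm{Var}(u^T\tilde z_i)\ge|u|^2/B^2.$$

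*(A4)* The density $h$ is positive and bounded, and $\log h$ is locally Lipschitz. For some $a>0$, $cq^{-C}\le\rho\le\min(1/2,\,Cq^{-1-a})$. Also, $\max_j|\beta_{0j}|\le C$.

*(A5)* For an integer $s=s_n\ge\max(1,|\gamma_0|)$ and $\lambda_n=r_n+s\log(nq)$, there is a sequence $\delta_n$ with
$$d\delta_n^2/\lambda_n\to\infty,\qquad n(s\delta_n)^4r_n^3\to0.$$

*(A6)* Call predictor $j$ *weak* if $0<|\beta_{0j}|\le\delta_n$, and *strong* if $|\beta_{0j}|>\delta_n$. The number of weak predictors is bounded, and each weak column of $\tilde Z$ is independent of the remaining columns.

The analyst does not need to know $\Gamma$, the law of $\tilde Z$, $s$ or $\delta_n$. A sequence as in (A5) exists exactly when

$$n\,s^4r_n^3\lambda_n^2=o\{(n-p)^2\}. \tag{5}$$

Assumption (A6) holds for correlated candidates if all active predictors are strong. If $s$ is bounded and the columns of $\tilde Z$ are independent, it holds with no lower bound on the signals.

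**Theorem II.** *Assume (A1)–(A6). Let $\gamma,\gamma'$ be nonrandom models of size at most $s$, possibly depending on $n$. The following limits hold in probability.*

*(i) If $\gamma$ and $\gamma'$ contain all strong predictors, then $\mathrm{BF}_{\gamma\gamma'}/\mathrm{BF}^0_{\gamma\gamma'}\to1$.*

*(ii) The total variation distance between the semiparametric and oracle posteriors of $\beta$ tends to zero.*

*(iii) If there are no weak predictors, the posterior probability of $\gamma_0$ tends to one, and $\mathrm{BF}_{\gamma\gamma_0}\to0$ for $\gamma\ne\gamma_0$.*

**REMARK 2.** Part (ii) covers all inclusion probabilities simultaneously, including those of weak predictors about which the oracle is undecided.

Suppose $p/n$ is bounded away from one. Under Lemma 1(i), condition (5) reads $s^6\log^2(nq)\log^3n=o(n)$. Under Lemma 1(ii), with $s$ bounded and $q$ polynomial in $n$, it holds when $b>4$.

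We next identify the common limit. Put $\psi=-f_0'/f_0$, applied coordinatewise to vectors, and let $J=\int\psi^2f_0$ be the Fisher information. Define

$$\bar\psi=E\{\psi(\epsilon)\mid M\epsilon\},\qquad \Delta=\frac{\tilde Z^T\bar\psi}{\sqrt n},\qquad \mathcal I=\frac1n\sum_{i=1}^n\bar\psi_i^2\,\mathrm{Cov}(\tilde z_i).$$

Write $\Delta_\gamma$ and $\mathcal I_\gamma$ for the blocks indexed by $\gamma$.

**Theorem III.** *Assume (A1)–(A4), with $q$ fixed, $\limsup p/n<1$ and $r_n=o(n^{1/5})$. Let $\gamma\supset\gamma_0$.*

*(i) Within model $\gamma$, the total variation distance between the posterior of $\sqrt n(\beta_\gamma-\beta_{0\gamma})$ and $N(\mathcal I_\gamma^{-1}\Delta_\gamma,\mathcal I_\gamma^{-1})$ tends to zero in probability. Given $M\epsilon$, the law of $\mathcal I_\gamma^{-1/2}\Delta_\gamma$ converges weakly to $N(0,I)$ in probability.*

*(ii) The marginal likelihood satisfies*
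$$m_\gamma=\{1+o_P(1)\}\,L(\epsilon)\Big(\frac{2\pi}{n}\Big)^{|\gamma|/2}(\det\mathcal I_\gamma)^{-1/2}\exp\Big(\tfrac12\Delta_\gamma^T\mathcal I_\gamma^{-1}\Delta_\gamma\Big)\prod_{j\in\gamma}h(\beta_{0j}).$$

*(iii) The information obeys*
$$\frac{n-p}{\sigma_0^2}-o_P(n)\ \le\ |\bar\psi|^2\ \le\ (n-p)J+o_P(n).$$

**REMARK 3.** By (i), equal-tailed credible intervals have asymptotically correct coverage. If $\mathrm{Cov}(\tilde z_i)=\Sigma$ for all $i$, the normal approximation for $\beta_\gamma$ has covariance $\Sigma_\gamma^{-1}/|\bar\psi|^2$. By (iii), this is asymptotically at most the least squares covariance $\sigma_0^2\Sigma_\gamma^{-1}/(n-p)$. We do not claim that $\mathcal I$ has a deterministic limit.

**REMARK 4.** Normality is not immediate even for the oracle, since $L_0$ is a high-dimensional integral of a possibly multimodal function. It follows from Lemma 4 in the Appendix, which gives a form of overlap concentration. Such results are usually obtained by adding side information and averaging over its strength (see Barbier, 2021). Lemma 4 holds for each design as it stands.

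## 4. EXAMPLES

In these examples, $f_0$ and the priors are as in Theorem III.

**Experiments with many strata.** Let $X$ contain stratum indicators and any other fixed covariates, with $\limsup p/n<1$. Suppose treatments are assigned independently, with probabilities that are constant within strata and bounded away from zero and one. Then (A3) holds. The Bayes factor for treatment and the posterior of its effect are asymptotically the oracle's, even if the strata have bounded size.

**Pairs.** Let $X$ consist of the indicators of $n/2$ pairs, with treatment assigned by independent fair coin tosses. The function $L_0$ depends on $f_0$ only through the density $g$ of $\epsilon_1-\epsilon_2$. If $\Pi$ is invariant under reflection, so is the posterior of $f$. That posterior is therefore inconsistent at every asymmetric $f_0$, yet Theorems I–III apply.

Here $|\bar\psi|^2/n$ converges to the Fisher information $J(g)$, so the efficiency relative to least squares is $2\sigma_0^2J(g)$. This exceeds one unless $g$, and hence $f_0$, is normal. For $f_0=\frac12N(-\mu,1)+\frac12N(\mu,1)$, it grows like $\mu^2$ as $\mu\to\infty$.

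**Gaussian designs.** Let the rows of the entire design be i.i.d. centered Gaussian vectors with unknown nonsingular covariance. Single out a column whose conditional variance given the others is bounded away from zero and infinity. Conditioning on the other columns gives (A3). So, at any aspect ratio below one, the DP mixture reproduces the oracle posterior for that coefficient. This is the design setting of Bean et al. (2013), with the density neither known nor necessarily log-concave.

## 5. DISCUSSION

The argument rests on a comparison of two scales. Not knowing $f_0$ changes the log integrated likelihood by $O_P(r_n)$. Moving a coefficient by $\delta$ adds independent noise to the residuals, which changes their true joint law by only $O(\sqrt n\delta^2)$ in total variation. The prior predictive law is similarly stable. A convexity argument then shows that the $O_P(r_n)$ term cancels from the Bayes factor. No estimate of $f_0$ is needed.

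The results have several limits. Some condition on the candidates is needed, since a constant candidate is confounded with the location of $f$, and we do not treat deterministic candidates. The errors must be i.i.d. We do not claim that (5) or the smoothness requirement is optimal. Our coefficient prior is independent of $f$, so it differs from the allocation-dependent $g$-prior of Kundu and Dunson (2014). Finally, the theorems concern the exact posterior and say nothing about the time needed to compute it.

## APPENDIX: PROOF OF RESULTS

Since $L$ and $L_0$ are invariant under translation by $V$, we take $\Gamma=0$. Integrals of these functions with respect to $dx$ are over $V^\perp$. We drop the subscript $n$ from $r_n$, $\delta_n$ and $\lambda_n$.

**Proof of Lemma 1(i).** Write $f_0=\sum_{j\le k}w_jN(\mu_j,\sigma_*^2)$. The ratios $f_0'/f_0$ and $f_0''/f_0$ are conditional expectations of polynomials in a normal variable, which gives (A1). The inverse gamma law has the tail required in (A2).

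In the stick-breaking representation of $G$, consider the event on which:

- $\sigma^2-\sigma_*^2\in[1/n,2/n]$;
- for each $j\le k$, the $j$th atom is within $1/n$ of $\mu_j$ and has weight at least $(1-1/n)w_j$.

This event has probability at least $n^{-C}$. For $\sigma>\sigma_*$,
$$\sup_x\frac{N(x;\mu_j,\sigma_*^2)}{N(x;\mu,\sigma^2)}=\frac{\sigma}{\sigma_*}\exp\frac{(\mu-\mu_j)^2}{2(\sigma^2-\sigma_*^2)}.$$
Hence $f_0/f\le e^{C/n}$ on the event. ∎

**Proof of Theorem I.** Choose $R=R_n$ with $R/r\to\infty$, $R=o(n)$ and $n\delta^4R^3\to0$. Let $K$ be the law of $Mz$. All bounds below are uniform in $X$ and $z$.

*Step 1: the size of $\ell$.* We use the resolvability bound (Barron, 1998). Restrict $\Pi$ to the set in (A2), and apply Jensen's inequality and data processing. This gives
$$-E\ell(\epsilon)\le \mathrm{KL}\Big(f_0^{\otimes n},\int f^{\otimes n}\,d\Pi\Big)\le2r.$$
Since $Ee^{\ell(\epsilon)}\le1$, it follows that
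$$E|\ell(\epsilon)|\le2r+2. \tag{6}$$

*Step 2: stability of the true law.* Put $g=\sqrt{f_0}$. By (A1), both $g''$ and $(g')^2/g$ are in $L^2$. Write
$$g(x-y)=g(x)-yg'(x)+e(x,y),\qquad \|e(\cdot,y)\|_2\le y^2\|g''\|_2/2.$$
The square root of the density of $\epsilon_i+z_i$ is $\{Eg(x-z_i)^2\}^{1/2}$. Because $Ez_i=0$, it differs from $\{g(x)^2+g'(x)^2Ez_i^2\}^{1/2}$ by at most $\{Ee(x,z_i)^2\}^{1/2}$. Its $L^2$ distance from $g$ is therefore at most
$$\tfrac12Ez_i^2\,\|(g')^2/g\|_2+\tfrac12(Ez_i^4)^{1/2}\|g''\|_2\le C\delta^2.$$
Squared Hellinger distance is subadditive over products, so
$$\|\mathrm{law}(\epsilon+z)-\mathrm{law}(\epsilon)\|_{TV}\le C\sqrt n\,\delta^2=o(1/R). \tag{7}$$

*Step 3: stability of the prior predictive law.* We show that, for some $\eta=\eta_n\to0$ and some $L^*\ge0$,
$$L*K\le e^\eta L+L^*,\qquad \int L^*\le Ce^{-2R}. \tag{8}$$

Set $\sigma_n^2=c/(2R)$, with $c$ from (A2). The event $\sigma<\sigma_n$ has prior mass at most $Ce^{-2R}$, and we assign its contribution to $L^*$.

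Fix $\sigma\ge\sigma_n$, put $\theta=\delta/\sigma_n$, and let $U\sim N(0,I_n)$. The likelihood ratio of $U+z/\sigma$ to $U$ is
$$\Lambda(x)=\prod_i\Lambda_i(x_i),\qquad \Lambda_i(y)=E\exp\{yz_i/\sigma-z_i^2/(2\sigma^2)\}.$$
Let $w_1,\dots,w_k$ be independent copies of $z_i/\sigma$, let $S$ be their sum, and let $S'$ be an independent copy of $S$. Provided $4k^2\theta^4<1$,
$$E\Lambda_i(U_i)^k=E\exp\Big(\sum_{j<l}w_jw_l\Big)\le Ee^{2SS'}\le Ee^{2k\theta^2S^2}\le(1-4k^2\theta^4)^{-1/2}.$$
The first inequality is decoupling (Vershynin, 2018, Section 6.1). The others use $Ee^{tS}\le e^{k\theta^2t^2/2}$.

Take $k=\lfloor\theta^{-2}\sqrt{R/n}\rfloor$. Then $E\Lambda(U)^k\le e^{4R}$ for large $n$. Also $k/R\to\infty$, because $n\delta^4R^3\to0$. With $\eta=6R/(k-1)$,
$$E[\Lambda(U)1\{\Lambda(U)>e^\eta\}]\le e^{4R-(k-1)\eta}=e^{-2R}.$$
So the law of $\sigma U+z$ is at most $e^\eta$ times the law of $\sigma U$, plus a measure of mass at most $e^{-2R}$. This domination is preserved by convolution with $G^{\otimes n}$, projection by $M$, and integration over $\Pi$. That proves (8).

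*Step 4: cancellation.* Let $\bar\ell$ be $\ell$ truncated to $[-R,R]$, and put
$$T=\exp\{\bar\ell(\epsilon)-\bar\ell(\epsilon+z)\}.$$
By (7), $E\log T\to0$. Pointwise,
$$L_0e^{\bar\ell}\le L+e^{-R}L_0,\qquad Le^{-\bar\ell}\le L_0+e^{-R}L.$$
Combining these inequalities with (8) gives
$$ET=\int\{(L_0e^{\bar\ell})*K\}\,e^{-\bar\ell}\le e^\eta(1+e^{-R})+Ce^{-R}+Ee^{-R-\bar\ell(\epsilon+z)}.$$
By (6) and (7), $\ell(\epsilon+z)/R\to0$ in probability, so the last term vanishes by bounded convergence. Therefore
$$0\le E(T-1-\log T)\le o(1).$$
This forces $T\to1$ in probability. Both $\epsilon$ and $\epsilon+z$ lie in $A_n=\{|\ell|\le R\}$ with probability tending to one, so (i) follows.

For (ii), let $T^*=1(\epsilon+z\in A_n)\,e^{\ell(\epsilon)-\ell(\epsilon+z)}$. Then $T^*\to1$ in probability, and (8) gives
$$ET^*=\int_{A_n}(L*K)e^{-\ell}\le e^\eta+Ce^{-R}.$$
Hence $E|T^*-1|\to0$. The left side of (4) equals
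$$E\int_{A_n}\big|e^{-\ell(x)}L(x-z)-L_0(x-z)\big|\,dx. \tag{9}$$
After the substitution $x\mapsto x+Mz$, this is at most $E|T^*-1|$. ∎

The proof of Theorem II uses two lemmas. The first removes distant coefficients.

**Lemma 2.** *Assume (A1)–(A5). Let $\pi$ be a nonrandom probability on $\mathbb R^q$ with $\pi(|\mathrm{supp}\,\beta|>2s+k)\le C(2q)^{-ak}$ for all $k\ge1$. For $F\in\{L,L_0\}$ and every constant $D$,*
$$\int_{|\beta-\beta_0|>\delta}\frac{F(Y-Z\beta)}{L_0(\epsilon)}\,\pi(d\beta)=o_P(e^{-D\lambda}).$$

*Proof.* Choose $k=k_n$ with $\lambda\ll k\log(2q)\ll d\delta^2$. The integrand has expectation one, so supports larger than $2s+k$ contribute $O_P\{(2q)^{-ak}\}$. For the remaining $\beta$, the vector $u=\beta-\beta_0$ has at most $m=3s+k$ nonzero entries, and $m\log(2q)=o(d\delta^2)$.

For a unit vector $u$, (A3) gives $d/B^2\le E|MZu|^2\le B^2d$. By the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), a deviation from this mean by a fixed multiple of $d$ has probability at most $2e^{-cd}$. Take a union bound over $1/4$-nets of the sparse unit spheres, which have total size at most $(9q)^m$. With probability tending to one,
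$$c_1d|u|^2\le|MZu|^2\le Cd|u|^2\quad\text{for all $m$-sparse }u.$$

Also $|M\epsilon|=O_P(\sqrt d)$. Conditioning on $\epsilon$ shows that $\max_j|Z_j^TM\epsilon|=O_P\{\sqrt{d\log(2q)}\}$. Hence $|u^TZ^TM\epsilon|\le o_P(d\delta)|u|$ uniformly over $m$-sparse $u$.

It follows that there is an event $\mathcal G$, of probability arbitrarily close to one for large $n$, on which the following holds. For every $m$-sparse $u$ with $|u|>\delta$, the vectors $z=Zu$ and $x=M(\epsilon-z)$ satisfy
$$|z^Tx|\ge c_1d|u|^2/2,\qquad |x|\le C\sqrt d\,(1+|u|).$$
In particular, $|z^Tx|\ge c\sqrt d\,\delta|u||x|$. Integrating first over $M\epsilon$, whose density is $L_0$, gives
$$E\Big[1_{\mathcal G}\frac{F(\epsilon-Zu)}{L_0(\epsilon)}\Big]\le\int F(x)\,P\big(|x^TZu|\ge c\sqrt d\,\delta|u||x|\big)\,dx\le2e^{-c'd\delta^2}.$$
Now integrate over $\pi$ and apply Markov's inequality. ∎

The second lemma converts the absolute error in Theorem I into a relative error.

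**Lemma 3.** *Assume (A1)–(A5), and let $\gamma\supset\gamma_0$ with $|\gamma|\le s$. Write $u=\beta_{\gamma^c}$, and let $\pi=h^{\otimes\gamma}\otimes\nu$, where the probability $\nu$ satisfies*
$$\nu(\{0\})\ge c,\qquad \nu(0<|u|\le\delta)\to0,\qquad \nu(|\mathrm{supp}\,u|>s+k)\le C(2q)^{-ak}.$$
*Then $m_\gamma^0\ge L_0(\epsilon)e^{-C\lambda}$ with probability tending to one, and*
$$\int\big\{|e^{-\ell(\epsilon)}L-L_0|+1(u\ne0)L_0\big\}(Y-Z\beta)\,\pi(d\beta)=o_P(m_\gamma^0). \tag{10}$$

*Proof.* Put $v=\beta_\gamma-\beta_{0\gamma}$. If $|v|\le1/n$, then
$$E\Big|\frac{L_0(\epsilon-Z_\gamma v)}{L_0(\epsilon)}-1\Big|\le\sqrt J\,E|Z_\gamma v|\le Cn^{-1/2}.$$
This ball has slab probability at least $n^{-Cs}$, which proves the lower bound on $m_\gamma^0$. By that bound, (6) and Lemma 2, the region $|\beta-\beta_0|>\delta$ is negligible in (10).

For the remaining region we randomize the base point. Let $\omega$ be uniform on the ball $|v|\le2s\delta$ in $\mathbb R^\gamma$; for empty $\gamma$, it is a point mass. Define
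$$N(x)=\int L_0(x-Z_\gamma v)\,\omega(dv),$$
$$H(x)=\int\!\!\int_{|u|\le\delta}\big\{1_{A_n}(x)\,|e^{-\ell(x)}L-L_0|+1(u\ne0)L_0\big\}(x-Z_\gamma v-Z_{\gamma^c}u)\,\nu(du)\,\omega(dv).$$
Each vector $Z_\gamma v+Z_{\gamma^c}u$ here is a $3Bs\delta$-perturbation, so Theorem I applies by (A5). Together with (9) and the assumption on $\nu$, it gives $E\int H(x)\,dx\to0$.

Draw $v^*\sim\omega$ independently of $(\epsilon,Z)$, and put $x^*=\epsilon+Z_\gamma v^*$. Given $Z$, the density of $Mx^*$ is $N$. Therefore
$$E\{H(x^*)/N(x^*)\}=E\int H(x)\,dx\to0.$$
Theorem I also gives $P(x^*\in A_n)\to1$ and $\ell(x^*)-\ell(\epsilon)\to0$ in probability.

The event $|v^*|\le(2s-1)\delta$ has probability at least $1/2$, so these convergences persist after conditioning on it. On this event, the support of $\omega$ contains the ball of radius $\delta$ about $v^*$ and lies inside the ball of radius $4s\delta$ about $v^*$. Translating by $v^*$ yields
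$$\int_{|v|\le\delta}\int_{|u|\le\delta}\big\{|e^{-\ell(x^*)}L-L_0|+1(u\ne0)L_0\big\}(\epsilon-Z_\gamma v-Z_{\gamma^c}u)\,\nu(du)\,dv=o_P(1)\int_{|v|\le4s\delta}L_0(\epsilon-Z_\gamma v)\,dv.$$

We may replace $\ell(x^*)$ by $\ell(\epsilon)$ in this display. Indeed, $\kappa=e^{\ell(x^*)-\ell(\epsilon)}\to1$ in probability, and
$$|e^{-\ell(\epsilon)}L-L_0|\le\kappa|e^{-\ell(x^*)}L-L_0|+|\kappa-1|L_0.$$
The resulting statement involves only $(\epsilon,Z)$, which is independent of the conditioning event. It therefore holds unconditionally.

Finally, (A5) implies $s\delta=o(n^{-1/4})$ and $s=o(n^{1/6})$. The log slab density thus varies by $O(s^{3/2}\delta)=o(1)$ on $|v|\le4s\delta$. Inserting the slab density on both sides proves (10). ∎

**Proof of Theorem II.** Let $D$ be a set of weak predictors, and put $\epsilon_D=\epsilon+Z_D\beta_{0D}$. By (A6) and (7), the law of $(\epsilon_D,Z_{D^c})$ is within $o(1)$ in total variation of the law of $(\epsilon,Z_{D^c})$. Lemma 3 therefore applies to the regression on $Z_{D^c}$, with $\epsilon_D$ as the error. By Theorem I, $\ell(\epsilon_D)-\ell(\epsilon)\to0$ in probability, so its conclusion (10) holds with the original factor $e^{-\ell(\epsilon)}$.

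(i) Take $D=\gamma_0\setminus\gamma$, and let $\nu$ be a point mass at zero. Then
$$m_\gamma=e^{\ell(\epsilon)}m_\gamma^0\{1+o_P(1)\}.$$
The same holds for $\gamma'$, and the factor $e^{\ell(\epsilon)}$ cancels.

(ii) Partition the parameter space according to the set $D=\gamma_0\setminus\mathrm{supp}\,\beta$ of omitted active predictors.

If $D$ contains a strong predictor, then $|\beta-\beta_0|>\delta$. The true model has prior probability at least $e^{-C\lambda}$. By Lemma 2, (6) and the lower bound in Lemma 3, the union of these pieces is negligible under both posteriors.

A bounded number of pieces remain. On each of them the prior is proportional to $h^{\otimes(\gamma_0\setminus D)}\otimes\nu$, where $\nu$ is the prior (3) on the inactive coordinates. By (A4),
$$\nu(\{0\})\ge e^{-2q\rho},\qquad \nu(0<|u|\le\delta)\le2q\rho\,\delta\sup h,\qquad \nu(|\mathrm{supp}\,u|\ge k)\le\frac{(q\rho)^k}{k!}.$$
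So Lemma 3 applies to each piece. Summing over the pieces, with $\pi$ now denoting the prior (3), gives
$$\int|e^{-\ell(\epsilon)}L-L_0|(Y-Z\beta)\,\pi(d\beta)=o_P(1)\int L_0(Y-Z\beta)\,\pi(d\beta).$$
Normalizing proves (ii).

(iii) Only the piece $D=\emptyset$ remains. On it, (10) shows that $u\ne0$ has vanishing posterior probability.

For the Bayes factor, use Lemma 2 if $\gamma\not\supset\gamma_0$. If $\gamma\supsetneq\gamma_0$, apply Lemma 3 at $\gamma_0$, with $\nu$ the equal mixture of a point mass at zero and the slab on $\gamma\setminus\gamma_0$. ∎

Theorem III needs one further lemma.

**Lemma 4.** *Under (A1), the matrix $\Omega=\mathrm{Cov}\{\psi(\epsilon)\mid M\epsilon\}$ satisfies $E\|\Omega\|_F^2\le Cn^{3/2}$ for every $X$, where $C$ depends only on $f_0$.*

*Proof.* Integration by parts gives the weak derivatives
$$\frac{\nabla L_0}{L_0}(\epsilon)=-\bar\psi,\qquad \frac{\nabla^2L_0}{L_0}(\epsilon)=E\{\psi(\epsilon)\psi(\epsilon)^T-\mathrm{diag}\,\psi'(\epsilon)\mid M\epsilon\}.$$
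Put $\phi=\log L_0$ and $S=\mathrm{tr}\,\nabla^2L_0/L_0$. Then
$$S(\epsilon)=E\Big\{\sum_i(f_0''/f_0)(\epsilon_i)\,\Big|\,M\epsilon\Big\}.$$
The summands are independent and centered. By (A1), $ES^2\le Cn$ and $E|\nabla\phi|^4\le Cn^2$.

First suppose that $L_0$ is smooth. We use Bochner's formula, as in the study of Fisher information along the heat flow (Villani, 2000). It gives
$$L_0\|\nabla^2\phi\|_F^2=L_0S^2-\tfrac12L_0S|\nabla\phi|^2+\tfrac12\,\mathrm{tr}\,\nabla^2(L_0|\nabla\phi|^2)-\mathrm{div}(S\nabla L_0).$$
Multiply by a smooth cutoff $\chi(x/k)$, integrate, and let $k\to\infty$. The last two terms vanish, because $L_0|\nabla\phi|^2$ and $S\nabla L_0$ are integrable. Thus
$$E\|\nabla^2\phi\|_F^2=ES^2-\tfrac12E(S|\nabla\phi|^2)\le Cn^{3/2}. \tag{11}$$

In general, convolve $f_0$ with a normal density of small variance. This makes $L_0$ smooth and, by Jensen's inequality, does not increase the integral in (A1). As the variance tends to zero, the smoothed $L_0$ and its first two derivatives converge almost everywhere along a subsequence. Fatou's lemma then preserves the upper bound in (11), with $\nabla^2\phi$ read as $\nabla^2L_0/L_0-\nabla\phi\nabla\phi^T$.

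Finally,
$$\Omega=\nabla^2\phi(\epsilon)+\mathrm{diag}\,E\{\psi'(\epsilon)\mid M\epsilon\}.$$
The diagonal term contributes $O(n)$ in expected squared norm, since $\psi'=\psi^2-f_0''/f_0$ is square integrable under $f_0$. ∎

**Proof of Theorem III.** We begin with (iii). For i.i.d. centered square-integrable pairs $(a_i,b_i)$,
$$a^TMb=d\,Ea_1b_1+o(n)\quad\text{in }L^1.$$
Indeed, the diagonal part obeys the weak law with bounded weights, and the off-diagonal part has variance $O(d)$. Since $E\epsilon_1\psi(\epsilon_1)=1$, this gives
$$\bar\psi^TM\epsilon=d+o_P(n),\qquad |M\epsilon|^2=d\sigma_0^2+o_P(n).$$
The lower bound follows by Cauchy–Schwarz. For the upper bound, $\bar\psi=-\nabla\log L_0(\epsilon)$ lies in $V^\perp$, so
$$|\bar\psi|^2\le E\{|M\psi(\epsilon)|^2\mid M\epsilon\}=dJ+o_P(n).$$

By (iii) and (A3), the eigenvalues of $\mathcal I$ lie in a fixed interval $[c,C]$ with probability tending to one. The $\bar\psi_i$ have bounded fourth moments, so Lyapunov's theorem gives the conditional normality in (i).

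Condition (5) holds with $s=q$. By Lemma 3, with $\nu$ a point mass at zero, it is enough to prove the remaining claims for the oracle, with $L_0(\epsilon)$ in place of $L(\epsilon)$. For $t\in\mathbb R^\gamma$, put
$$U_n(t)=\frac{L_0(\epsilon-Z_\gamma t/\sqrt n)}{L_0(\epsilon)},\qquad W_n(t)=\exp\big(t^T\Delta_\gamma-\tfrac12t^T\mathcal I_\gamma t\big).$$
Since $h$ is bounded, continuous and positive, both claims follow from
$$\int|U_n(t)-W_n(t)|\,dt\to0\quad\text{in probability}. \tag{12}$$

*Step 1: fixed $t$.* Write $z=Z_\gamma t$, $v_i=\mathrm{Var}(z_i)$ and $\bar v=n^{-1}\sum_iv_i$. Let $\epsilon^1,\epsilon^2$ be conditionally independent draws from the law of $\epsilon$ given $M\epsilon$, independent of $Z$. Put
$$\zeta^j=\psi(\epsilon^j)-\bar\psi,\qquad \xi^j=z^T\zeta^j/\sqrt n.$$
We have $U_n(t)=E(\Lambda\mid M\epsilon,Z)$, where now
$$\Lambda=\prod_i\frac{f_0(\epsilon^1_i-z_i/\sqrt n)}{f_0(\epsilon_i^1)}.$$
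Unconditionally, $\epsilon^1$ is an i.i.d. sample from $f_0$ and is independent of $z$. Local asymptotic normality under finite Fisher information (Hájek and Šidák, 1967, Chapter VI) gives
$$\log\Lambda=t^T\Delta_\gamma+\xi^1-J\bar v/2+o_P(1). \tag{13}$$

Given $M\epsilon$, the variables $n^{-1}\sum_iv_i\zeta_i^1\zeta_i^2$ and $n^{-1}\sum_iv_i\bar\psi_i\zeta_i^1$ have second moments at most $C\|\Omega\|_F^2/n^2$ and $C|\bar\psi|^2\|\Omega\|_F/n^2$, respectively. Both vanish in probability by Lemma 4. Put $\tau^2=(J\bar v-t^T\mathcal I_\gamma t)_+$. The law of large numbers then yields
$$n^{-1}\sum_iv_i(\zeta_i^j)^2=J\bar v-t^T\mathcal I_\gamma t+o_P(1)=\tau^2+o_P(1).$$

We now use the two-copy argument of Diaconis and Freedman (1984). Given $(\epsilon^1,\epsilon^2)$, Lyapunov's theorem shows that $(\xi^1,\xi^2)$ is asymptotically $N(0,\tau^2I_2)$. Expanding the square gives, for every real $y$,
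$$E\big|E(e^{\mathrm iy\xi^1}\mid M\epsilon,Z)-e^{-y^2\tau^2/2}\big|^2\to0.$$
By (13), the conditional law of $\log\Lambda$ given $(M\epsilon,Z)$ therefore approaches $N(\log W_n(t)-\tau^2/2,\tau^2)$ weakly in probability. Truncating the exponential function gives
$$U_n(t)\ge W_n(t)-o_P(1).$$

Let $(U,W)$ be any subsequential limit in law of $(U_n(t),W_n(t))$. Then $U\ge W$. Since $EU_n(t)=1$, we have $EU\le1$. The conditional normality of $\Delta_\gamma$ gives $EW=1$. Hence $U=W$ almost surely. It follows that $U_n(t)-W_n(t)\to0$ in probability and that $U_n(t)$ is uniformly integrable.

*Step 2: integration over $t$.* On a fixed ball, $W_n$ is uniformly bounded with arbitrarily high probability. Step 1 and dominated convergence therefore give (12) on each fixed ball. The tails of $W_n$ are uniformly small in probability, by the eigenvalue bounds on $\mathcal I$.

For the tails of $U_n$, let
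$$\hat t=\sqrt n\,(Z_\gamma^TMZ_\gamma)^{-1}Z_\gamma^TM\epsilon$$
be the scaled least squares error, which is $O_P(1)$. Draw $t^*$ from the density proportional to $U_n$. Condition on $Z$ and on the component $\epsilon_\perp$ of $M\epsilon$ orthogonal to the columns of $MZ_\gamma$. Both $\hat t$ and $\hat t-t^*$ then have density proportional to
$$w\mapsto L_0(\epsilon_\perp+Z_\gamma w/\sqrt n).$$
Thus $t^*=O_P(1)$. In other words, the fraction of $\int U_n$ lying outside a large ball is uniformly small in probability. Together with convergence on fixed balls and $\int W_n=O_P(1)$, this proves (12). ∎
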